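# A Short Proof of the Risk Bounds for Doubly-Sampled Multi-class to Binary Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the main theorem of Joshi, Amini, Partalas, Iutzeler and Maximov, which bounds the risk of a $K$-class predictor trained on a resampled set with $\kappa\ll K$ adversarial classes per example. We give a short proof of both of its inequalities, quoting no concentration result other than Hoeffding's lemma. The Talagrand-type inequality behind the second bound is proved directly, by a supermartingale that weights past and future observations differently. In the sampling model of the original proof, we obtain the printed constants whenever $\kappa\le (K-1)/4$, and the same bounds with one coefficient corrected for every $\kappa$. Counterexamples show that the printed statement is false without such qualifications.

## 1 Introduction

A multi-class problem becomes a binary one when the true class of each example is compared with each of the other classes. With tens of thousands of classes this produces too many pairs, and rare classes remain poorly represented. The $(\pi,\kappa)$-DS algorithm of Joshi et al. [1] therefore resamples the training set class by class and keeps only $\kappa$ comparisons per example. Their main result [1, Theorem 2] consists of a global risk bound and a variance-dependent one. A proof has to deal with two difficulties: pairs built on the same example are dependent, and resampling changes the class distribution.

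Two lines of work bear on the first difficulty. The first one splits dependent variables into independent sets by means of fractional graph covers [2]. It has led to Rademacher bounds [3] and to Talagrand-type inequalities [4, 5]. The proof in [1] imports the results of [3] and [4] and estimates a fractional chromatic number. It then handles the change of distribution by applying an empirical Bernstein inequality [6] to each class.

The second line treats an example together with its negatives as one observation, as is usual in contrastive learning [7]. The inequalities of McDiarmid [8] and Bousquet [9] for independent data then apply. However, this leaves most of the work inside Bousquet's inequality, a sharp form of Talagrand's [10]. Its proof uses tensorization of entropy, a calculus lemma and the integration of a differential inequality. Related bounds, of different forms, have been obtained by induction on the coordinates [10, 11, 12] and by martingale comparison [13].

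**Contributions.** We prove the bounds of [1] from three short lemmas.

- Lemma 1 derives Bousquet's inequality for bounded classes, with its exact constants, from convexity and one second-moment estimate.
- Lemma 2 compares the grouped sample with the fractional Rademacher complexity. It needs no chromatic number and no inequality for dependent variables.
- Lemma 3 reduces the change of class distribution to the deviation of a single average, with no union bound over the classes.

The printed theorem cannot be proved in its most literal reading, because that reading is false. Section 2 states what we prove, and Section 3 shows why qualifications are needed.

## 2 Risk bounds for the doubly-sampled reduction

Let $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$. Let $\mathcal S$ consist of $m\ge2$ independent examples from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$. Class $y$ has probability $p_y>0$ under $\mathcal D$ and frequency $\eta_y$ in $\mathcal S$.

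Each $h$ in a fixed class $\mathcal H$ is the pairwise classifier induced by a score $g:\mathcal X\times\mathcal Y\to\mathbb R$. Its $0/1$ loss on the pair formed from $(x,y)$ and a class $y'\ne y$ is
$$\ell_h(x,y,y')=\mathbf 1\{g(x,y)\le g(x,y')\}.$$
Let $R_y(h)$ be the mean of this loss when $x\sim\mathcal D(\cdot\mid y)$ and $y'$ is uniform on $\mathcal Y\setminus\{y\}$. The risk is $R(h)=\sum_y p_yR_y(h)$. All suprema are assumed measurable, which is automatic for countable classes.

### 2.1 The sampled binary problem

The algorithm selects a set $\mathcal S_\pi=((x_i,y_i))_{i=1}^M$ of $M\le m$ examples. For each $i$ it then draws, independently and uniformly, a set $\mathcal Y_i\subseteq\mathcal Y\setminus\{y_i\}$ of $\kappa$ classes. We use the model in which the proof of [1] is carried out; see Lemma 4 there and the paragraph before it.

**Sampling model.** *There is a fixed probability vector $\pi$ with positive entries such that, given $M$, the examples of $\mathcal S_\pi$ are i.i.d., with $y_i\sim\pi$ and $x_i\sim\mathcal D(\cdot\mid y_i)$.*

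The dependence between $\mathcal S_\pi$ and $\mathcal S$ is arbitrary, and all bounds are void if $M=0$. Suppose, for instance, that each example of class $y$ in $\mathcal S$ is kept independently with a fixed probability $s_y>0$. Conditioning on the kept indices shows that the model holds with $\pi_y=p_ys_y/\sum_kp_ks_k$. Like the proof in [1], ours does not treat rates $s_y$ fitted to $\mathcal S$ itself.

The empirical risk over the sampled pairs and its mean are
$$\tilde R(h)=\frac1{\kappa M}\sum_{i=1}^M\sum_{y'\in\mathcal Y_i}\ell_h(x_i,y_i,y'),\qquad \bar R(h)=\sum_y\pi_yR_y(h).$$
The loss of one sampled pair has variance $\bar R(h)(1-\bar R(h))$. For $r>0$, the class of functions with variance at most $r$ is therefore
$$\mathcal H_r=\{h\in\mathcal H:\ \bar R(h)(1-\bar R(h))\le r\}.$$

**Definition 1** (Fractional Rademacher complexity [2, 3]). An *exact proper cover* is a finite family of sets $\mathcal C_k$ of sampled pairs $(i,y')$, with weights $\omega_k\ge0$, such that:

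- (proper) each $\mathcal C_k$ contains at most one pair from each example;
- (exact) the weights of the sets containing any given pair sum to $1$.

For $\mathcal H'\subseteq\mathcal H$ and independent uniform signs $\xi_{i,y'}$, put
$$\mathfrak R(\mathcal H')=\frac2{\kappa M}\,\mathbb E\sum_k\omega_k\sup_{h\in\mathcal H'}\sum_{(i,y')\in\mathcal C_k}\xi_{i,y'}\,\ell_h(x_i,y_i,y'),$$
where the expectation is over the signs and the sample, given $M$.

Our results hold for every choice of cover. We write $\mathfrak R=\mathfrak R(\mathcal H)$ and $\mathfrak R_r=\mathfrak R(\mathcal H_r)$. In [1] these are denoted $\mathfrak R_{T_\kappa(\mathcal S_\pi)}(\ell\circ\mathcal H)$ and $\mathfrak R_{T_\kappa(\mathcal S_\pi)}(\ell\circ\mathcal H_r)$. The first result concerns the risk under the sampling distribution.

**Theorem 1.** *For every $t>0$, each of the following holds with probability at least $1-e^{-t}$:*
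$$\forall h\in\mathcal H:\quad \bar R(h)\le\tilde R(h)+\mathfrak R+\sqrt{\frac t{2M}},\tag{1}$$
$$\forall h\in\mathcal H_r:\quad \bar R(h)\le\tilde R(h)+\mathfrak R_r+2\Big(\sqrt{\mathfrak R_r}+\sqrt{\frac r2}\Big)\sqrt{\frac tM}+\frac t{3M}.\tag{2}$$

For $\mathcal S_\pi=\mathcal S$ and $\kappa=K-1$, inequality (2) is Theorem 1 of [1], with the constants $5/2$ and $25/48$ lowered to $2$ and $1/3$.

### 2.2 Return to the original class distribution

Fix $0<\delta<1$ and set
$$\alpha=\max_y\frac{\eta_y}{\pi_y},\qquad\beta=\max_y\frac1{\pi_y},\qquad
\Delta(\gamma)=\sqrt{\frac{2\alpha\gamma\log\frac{4K}\delta}{m-1}}+\frac{7\beta\log\frac{4K}\delta}{3(m-1)}.$$
Since $\eta$ and $\pi$ are probability vectors, $\alpha\ge1$ and $\beta\ge K\ge2$. The two inequalities of [1, Theorem 2] are the case $\gamma=1/\beta$ of
$$\forall h\in\mathcal H:\quad R(h)\le\alpha\tilde R(h)+\alpha\mathfrak R+\alpha\sqrt{\frac{(K-1)\log\frac2\delta}{2M\kappa}}+\Delta(\gamma)\tag{3}$$
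and
$$\begin{aligned}\forall h\in\mathcal H_r:\quad R(h)\le{}&\alpha\tilde R(h)+\alpha\mathfrak R_r+\frac{5\alpha}2\Big(\sqrt{\mathfrak R_r}+\sqrt{\frac r2}\Big)\sqrt{\frac{(K-1)\log\frac2\delta}{M\kappa}}\\&+\frac{25\alpha}{48}\,\frac{\log\frac2\delta}M+\Delta(\gamma).\end{aligned}\tag{4}$$

**Theorem 2.** *Each of (3) and (4) holds with probability at least $1-\delta$ in both of the following cases:*

*(a) $\kappa\le(K-1)/4$, with the printed value $\gamma=1/\beta$, and even with $\gamma=0$;*

*(b) any $1\le\kappa\le K-1$, with $\gamma=1/4$.*

Case (a) covers the range for which the algorithm is specified. Its pseudo-code requires $\kappa\ll K$, and $(K-1)/\kappa>100$ in every experiment of [1].

Case (b) is stronger than what the original argument yields. The proof of Lemma 4 in [1] bounds $\sqrt{\eta_y}/\pi_y$ by $\sqrt{\alpha/\beta}$, whereas the valid bound is $\sqrt{\alpha\beta}$. That calculation therefore supports only $\gamma=\beta$.

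Both theorems are proved in Appendix A.

## 3 Limits of the printed statement

This section is not used in the proofs of Theorems 1 and 2. The main text of [1] defines $\pi_y$ as a retention probability, while its appendix uses $\pi$ as a class distribution. The theorem there also does not repeat the condition $\kappa\ll K$, and does not name the distribution under which the variance is taken. Each of these points matters.

**Proposition 1.** *Suppose examples are kept independently with probabilities $s_y$, and take $\gamma=1/\beta$.*

*(i) If $\alpha$ and $\beta$ are computed from $s$ in place of $\pi$, then (3) and (4) are false in general, for every $\kappa$.*

*(ii) With the definitions of Section 2, (3) and (4) are false in general when $\kappa=K-1$.*

*(iii) If $\mathcal H_r$ is defined by the variance under $\mathcal D$, then (4) is false in general, for every $\kappa$.*

*Proof.* Let $x=y$, and let $\mathcal H$ consist of the single function induced by $g(x,k)=\mathbf 1\{k=x,\ x\ne1\}$. Its loss is $1$ on class $1$ and $0$ on the other classes. Hence the complexities vanish, $R=p_1$, and $\tilde R=M_1/M$, where $M_1$ counts class $1$ in $\mathcal S_\pi$. In each case we let $m\to\infty$.

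(i) Take $p$ uniform, $s_y=1$ for all $y$, and $r=1/4$. Both right-hand sides tend to $1/K^2$, whereas $R=1/K$.

(ii) Take $K=3$, $\kappa=2$, $r=1/4$, $\delta=2e^{-8}$, and
$$p=(\tfrac12,\tfrac12-\varepsilon,\varepsilon),\qquad s=(1-\varepsilon,1,1).$$
Class $1$ is the unique maximizer of $p_y/\pi_y$. So, with probability tending to one, $\alpha\tilde R=\eta_1M_1/(\pi_1M)$, which is a smooth function of the empirical means $\eta_1$, $M_1/m$ and $M/m$.

By the central limit theorem and the delta method, $\sqrt m\,(R-\alpha\tilde R)$ converges in law to $N(0,\sigma_\varepsilon^2)$. The delta-method variance is continuous in $\varepsilon$, and at $\varepsilon=0$ the function reduces to $2\eta_1^2$. Thus $\sigma_\varepsilon\to1$ as $\varepsilon\to0$.

After multiplication by $\sqrt m$, the remaining terms of (3) and (4) converge in probability to constants. As $\varepsilon\to0$ we have $\beta\to\infty$, and these constants tend to $2$ and $5/2$ respectively. Since $\mathbb P(N(0,1)>5/2)>0.006>\delta$, both bounds fail with probability greater than $\delta$ for small $\varepsilon$ and large $m$.

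(iii) Take $p_1=1-\varepsilon$ and $s_1=\varepsilon/(1-\varepsilon)$. Let the other classes be equally likely and always kept. The variance under $\mathcal D$ is at most $r=\varepsilon$. Moreover $\pi_1=1/2$, $M/m\to2\varepsilon$, and eventually $\alpha=2\eta_1$. Then
$$\sqrt M\,(R-\alpha\tilde R)=\sqrt M\,(p_1-\eta_1)+2\eta_1\sqrt M\,(\tfrac12-\tilde R)$$
has a centered normal limit whose variance tends to $1$ as $\varepsilon\to0$. After multiplication by $\sqrt M$, the remaining terms of (4) have a limit of order $\sqrt\varepsilon$. The failure probability can therefore be made arbitrarily close to $1/2$. ∎

## 4 Conclusion

We proved the risk bounds for double sampling without entropy inequalities or concentration results for dependent variables. Grouping the pairs by example restores independence, one supermartingale controls the resulting supremum, and one average controls the change of class distribution. The printed constants are valid for $\kappa\le(K-1)/4$, and replacing one factor $1/\beta$ by $1/4$ makes them valid for all $\kappa$.

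## A Theory Part

### A.1 Technical Lemmas

We use Hoeffding's lemma [15]: if $U$ takes its values in an interval of length $1$, then $\mathbb Ee^{\lambda(U-\mathbb EU)}\le e^{\lambda^2/8}$ for all real $\lambda$.

The statements of Lemma 1 are due to McDiarmid [8] and Bousquet [9], and the idea of estimate (6) is also in [9]. The process $V_i$ below is reminiscent of the relaxations used in online learning [14]. What we believe to be new is the use of two weights $\lambda<\Lambda$ to turn (6) directly into Bousquet's bound.

**Lemma 1.** *Let $X_1,\dots,X_n$ be i.i.d., let $\mathcal F$ be a nonempty class of $[0,1]$-valued functions with $\operatorname{Var}f(X_1)\le r$, and let*
$$Z=\sup_{f\in\mathcal F}\sum_{i=1}^n\big(\mathbb Ef(X_1)-f(X_i)\big).$$
*For every $t>0$, each of the following holds with probability at least $1-e^{-t}$:*
$$\text{(i)}\ \ Z\le\mathbb EZ+\sqrt{nt/2},\qquad\qquad\text{(ii)}\ \ Z\le\mathbb EZ+\sqrt{2(nr+2\mathbb EZ)\,t}+t/3.$$

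*Proof.* We may assume $r>0$, since the case $r=0$ follows by letting $r\downarrow0$. Let $u$ range over the functions $\mathbb Ef(X_1)-f$, so that $|u|\le1$, $\mathbb Eu(X_1)=0$ and $\mathbb Eu(X_1)^2\le r$. For $0<\lambda\le\Lambda$ define
$$V_i=\mathbb E\Big[\sup_u\Big(\lambda\sum_{j\le i}u(X_j)+\Lambda\sum_{j>i}u(X_j)\Big)\ \Big|\ X_1,\dots,X_i\Big].$$
Then $V_0=\Lambda\,\mathbb EZ$ and $V_n=\lambda Z$.

Fix $i$, and write $\mathbb E'$ for expectation given $X_1,\dots,X_{i-1}$. Put
$$A_u=\lambda\sum_{j<i}u(X_j)+\Lambda\sum_{j>i}u(X_j),\qquad F(s)=\sup_u\big(A_u+s\,u(X_i)\big),$$
$$a=\mathbb E'F(0),\qquad W=\frac{F(\lambda)-F(0)}\lambda\in[-1,1].$$
The variable $F(0)$ does not involve $X_i$. The function $F$ is convex, so $F(\Lambda)\ge F(0)+\Lambda W$. Therefore
$$V_i=a+\lambda\,\mathbb E'[W\mid X_i],\qquad V_{i-1}=\mathbb E'F(\Lambda)\ge a+\Lambda\,\mathbb E'W.\tag{5}$$

(i) Take $\Lambda=\lambda$. Changing $X_i$ changes $W$ by at most $1$, so (5) and Hoeffding's lemma give $\mathbb E'e^{V_i}\le e^{V_{i-1}+\lambda^2/8}$. Iterating gives $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{n\lambda^2/8}$. Markov's inequality with $\lambda=\sqrt{8t/n}$ proves (i).

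(ii) Take $\psi=e^\lambda-\lambda-1$ and $\Lambda=\lambda+2\psi$. Freeze all variables except $X_i$, let $\varepsilon>0$, and choose $u$ with $A_u\ge F(0)-\lambda\varepsilon$. Then
$$0\le1-W\le1+\varepsilon-u(X_i).$$
This $u$ does not depend on $X_i$, so the mean of $(1-W)^2$ over $X_i$ is at most $(1+\varepsilon)^2+r$. Letting $\varepsilon\downarrow0$ and then averaging over $X_{i+1},\dots,X_n$, we get
$$\mathbb E'W^2\le r+2\,\mathbb E'W.\tag{6}$$

The exponential series gives $e^{\lambda w}\le1+\lambda w+\psi w^2$ for $|w|\le1$. By Jensen's inequality, (5) and (6),
$$\mathbb E'e^{V_i}\le e^a\,\mathbb E'e^{\lambda W}\le e^a\big(1+\Lambda\,\mathbb E'W+\psi r\big)\le e^{V_{i-1}+\psi r}.$$
Iterating gives $\mathbb Ee^{\lambda Z}\le e^{\Lambda\mathbb EZ+n\psi r}$, that is,
$$\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{v\psi},\qquad v=nr+2\,\mathbb EZ>0.$$

By Markov's inequality, $Z-\mathbb EZ\le(t+v\psi)/\lambda$ with probability at least $1-e^{-t}$. Since $k!\ge2\cdot3^{k-2}$ for $k\ge2$, we have $\psi\le\lambda^2/(2-2\lambda/3)$ for $\lambda<3$. The choice $1/\lambda=1/3+\sqrt{v/(2t)}$ then gives $(t+v\psi)/\lambda\le\sqrt{2vt}+t/3$. ∎

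We now group the pairs by example. Put
$$B_i=(x_i,y_i,\mathcal Y_i),\qquad f_h(B_i)=\frac1\kappa\sum_{y'\in\mathcal Y_i}\ell_h(x_i,y_i,y')\in[0,1].$$
Given $M$, the blocks $B_i$ are i.i.d., $f_h(B_i)$ has mean $\bar R(h)$, and $\tilde R(h)=\frac1M\sum_if_h(B_i)$.

**Lemma 2.** *Given $M$, every nonempty $\mathcal H'\subseteq\mathcal H$ satisfies $\mathbb E\sup_{h\in\mathcal H'}\big(\bar R(h)-\tilde R(h)\big)\le\mathfrak R(\mathcal H')$.*

*Proof.* Let $B_i'$ be independent copies of the blocks, and let $\xi_i$ be independent uniform signs. The usual symmetrization gives
$$M\,\mathbb E\sup_h\big(\bar R(h)-\tilde R(h)\big)\le\mathbb E\sup_h\sum_i\xi_i\big(f_h(B_i')-f_h(B_i)\big)\le2\,\mathbb E\sup_h\sum_i\xi_if_h(B_i).$$
Because the cover is exact,
$$\sum_i\xi_if_h(B_i)=\frac1\kappa\sum_k\omega_k\sum_{(i,y')\in\mathcal C_k}\xi_i\,\ell_h(x_i,y_i,y').$$
Bound the supremum of the sum over $k$ by the sum of the suprema. Because the cover is proper, the signs $\xi_i$ occurring in one $\mathcal C_k$ are independent. Replacing them by $\xi_{i,y'}$ therefore leaves each expectation unchanged, and yields $\mathfrak R(\mathcal H')$. ∎

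**Lemma 3.** *For every $t>0$, each of the following holds with probability at least $1-e^{-t}$:*
$$\forall h\in\mathcal H:\quad R(h)\le\alpha\bar R(h)+\sqrt{\frac t{2m}},\tag{7}$$
$$\forall h\in\mathcal H_r:\quad R(h)\le\alpha\bar R(h)+\sqrt{\frac{2\alpha rt}m}+\frac{8t}{3m}.\tag{8}$$

*Proof.* Let $\tau=t/m$. For (7) put $\varepsilon_h=\sqrt{\tau/2}$, and for (8) put $\varepsilon_h=\sqrt{2R(h)(1-R(h))\tau}+\tau/3$. Consider the events
$$E_h=\{\alpha\bar R(h)<R(h)-\varepsilon_h\}.$$
Since $\alpha\pi_y\ge\eta_y$, we have $\alpha\bar R(h)\ge\sum_y\eta_yR_y(h)$. The right-hand side is an average of $m$ i.i.d. variables in $[0,1]$ with mean $R(h)$, and hence with variance at most $R(h)(1-R(h))$. Lemma 1 for a single function, where $\mathbb EZ=0$, gives $\mathbb P(E_h)\le e^{-t}$.

Each $E_h$ says that $\alpha$ lies below a deterministic, possibly infinite, threshold. As $\alpha$ takes finitely many values, one of these events contains all the others. Hence $\mathbb P(\bigcup_hE_h)\le e^{-t}$, which proves (7).

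For (8), work outside this union. Let $h\in\mathcal H_r$ and $d=R(h)-\alpha\bar R(h)$, so that $d\le\varepsilon_h$. We may assume $d>8\tau/3$. Then $R(h)\ge\bar R(h)$, so
$$R(h)(1-R(h))\le(\alpha\bar R(h)+d)(1-\bar R(h))\le\alpha r+d.$$
Thus $(d-\tau/3)^2\le2\tau(\alpha r+d)$. It follows that $(d-8\tau/3)^2\le d\,(d-8\tau/3)\le2\alpha r\tau$, which is (8). ∎

### A.2 Proofs

*Proof of Theorem 1.* Condition on $M$. For (1), apply Lemma 1(i) to the blocks $B_i$ and the class $\{f_h:h\in\mathcal H\}$. Lemma 2 gives $\mathbb EZ\le M\mathfrak R$.

For (2), we may assume that $\mathcal H_r$ is nonempty. For $h\in\mathcal H_r$, the variable $f_h(B_1)\in[0,1]$ has variance at most $\bar R(h)(1-\bar R(h))\le r$. Apply Lemma 1(ii) with $\mathbb EZ\le M\mathfrak R_r$, and use $\sqrt{2r+4\mathfrak R_r}\le2(\sqrt{r/2}+\sqrt{\mathfrak R_r})$. ∎

*Proof of Theorem 2.* Let $t=\log(2/\delta)$ and $\rho=(K-1)/\kappa\ge1$. We may assume $r\le1/4$, since $\mathcal H_r=\mathcal H$ for all $r\ge1/4$. Combine (1) with (7), and (2) with (8). Each of the following then holds with probability at least $1-\delta$, for all $h\in\mathcal H$ and for all $h\in\mathcal H_r$ respectively:
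$$R(h)\le\alpha\tilde R(h)+\alpha\mathfrak R+\alpha\sqrt{\frac t{2M}}+\underbrace{\sqrt{\frac t{2m}}}_{T_1},$$
$$R(h)\le\alpha\tilde R(h)+\alpha\mathfrak R_r+2\alpha\Big(\sqrt{\mathfrak R_r}+\sqrt{\frac r2}\Big)\sqrt{\frac tM}+\underbrace{\sqrt{\frac{2\alpha rt}m}}_{T_2}+\frac{\alpha t}{3M}+\frac{8t}{3m}.$$
We have $1/3\le25/48$. Since $\beta\ge2$, the term $8t/(3m)$ is at most the second term of $\Delta(\gamma)$. It remains to absorb $T_1$ and $T_2$.

(a) Since $\alpha\ge1$ and $M\le m$, each of $T_1$ and $T_2$ is at most the term just before it. For $\rho\ge4$ we have $2\le\sqrt\rho$ and $4\le\frac52\sqrt\rho$. So (3) and (4) hold with $\gamma=0$, and hence with $\gamma=1/\beta$.

(b) Both $T_1$ and $T_2$ are at most $\sqrt{\alpha t/(2m)}$, which is at most the first term of $\Delta(1/4)$. Since $\rho\ge1$, inequalities (3) and (4) hold with $\gamma=1/4$. ∎
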